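\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}

\title{A Short Proof of 3DVAR Accuracy for the Lorenz '63 Model\\
with Frequent Observations of the First Component}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A filter for a chaotic system must recover the whole state from noisy measurements of part of it. Law, Shukla and Stuart proved that the 3DVAR filter does so, in mean square and up to an error proportional to the noise, for a signal on the Lorenz '63 attractor. Their theorem requires that the first component be observed often enough and that the model covariance be a sufficiently inflated multiple of the identity. We give a short, self-contained proof. It uses a single energy estimate, in which the weight on the observed component decreases linearly between observations. The constants are explicit, and any level of inflation is allowed if the observation interval is correspondingly small. For completeness we also derive their continuous time result, under its original hypotheses.
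\end{abstract}

\section{Introduction}

In sequential data assimilation a model forecast is corrected each time a measurement arrives. The 3DVAR filter \cite{Lorenc} makes this correction with a fixed gain, determined by the covariances assigned to the model and to the data. Enlarging the model covariance, known as \emph{variance inflation}, moves the estimate closer to the data. The filter is called \emph{accurate} if its error is eventually bounded by a multiple of the noise level, even when the initial error is large.

For dissipative systems, the study of accuracy grew out of results on synchronization. Hayden, Olson and Titi \cite{HOT} showed that inserting exact values of the first component of a Lorenz '63 trajectory \cite{Lorenz} into a second solution, at short enough intervals, makes the two converge. They proved a similar result for the two-dimensional Navier--Stokes equation, for which 3DVAR with noisy data was then analyzed in \cite{Brett,Blomker}. Law, Shukla and Stuart \cite{LSS} treated 3DVAR for Lorenz '63 with Gaussian noise. Their discrete time accuracy theorem \cite[Theorem 3.2]{LSS} is our subject. Later work covers the Lorenz '96 model \cite{L96}, the filtering distribution \cite{SAS} and almost sure error bounds \cite{OBK}.

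The difficulty in discrete time is that the forecast can increase the error, while the correction reduces only its observed part. The proof in \cite{LSS}, following \cite{HOT}, integrates three differential inequalities in succession. A crude exponential bound on the whole error is used to bound the observed part, and this is used in turn to improve the bound on the whole error. Contraction is then found by expanding the resulting coefficients about zero observation interval. The later treatments known to us retain this scheme, in greater generality; see \cite[Lemmas 5.2 and 5.3]{SAS} and \cite[Section 5]{OBK}.

Our aim is to replace the scheme by one differentiation. If $\delta$ is the forecast error and $t$ is the time since the last observation, we show that
\[
V(t)=(2-L^2t)\,\delta_x^2+\delta_y^2+\delta_z^2
\quad\text{satisfies}\quad \dot V\le -V
\quad\text{for } 0\le t\le 2/L^2,
\]
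where $L$ is an explicit constant and the signal lies on the attractor. The decreasing weight supplies the damping of $\delta_x$ that the dynamics lacks. The next correction shrinks $\delta_x$, which allows the weight to be reset to $2$. No preliminary growth bound, separate estimate of $\delta_x$, or expansion in the observation interval is needed.

Lyapunov functions that depend on the time since the last update are well established in control theory, and the device is borrowed from there. The closest precedent we know is the work of Carnevale, Teel and Ne\v{s}i\'c \cite{CTN} on networked control, where the variable that is reset carries a decreasing weight solving a Riccati equation. See also \cite{Briat} for linear impulsive systems and \cite{FS} for sampled-data observers. A time-varying weighted energy has recently been used for continuous data assimilation as well \cite{Strengths}. The cancellation in the Lorenz nonlinearity that we use is the one in \cite{HOT,LSS}. Our contribution is the observation that a linear weight proves the theorem of \cite{LSS} directly, in its original norm.

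Section \ref{sec:setup} defines the model and the filters. Section \ref{sec:dt} proves the discrete time result, Theorem \ref{t:dt}. Section \ref{sec:ct} records the continuous time result, whose original proof was already short, and Section \ref{sec:conc} concludes.

\section{Set-Up}\label{sec:setup}

We describe in turn the data, the model and the two filters. The setting is that of \cite{LSS}.

\subsection{Inverse Problem}

The signal is a fixed solution $v=(v_x,v_y,v_z)$ of an equation $\dot v=\F(v)$ in $\R^3$. Let $h>0$ be the observation interval, let $\Psi$ be the time-$h$ solution map, and put $v_k=v(kh)$. We wish to estimate $v_k$ from the data $y_1,\dots,y_k$, where
\begin{equation}\label{eq:data}
y_k=Hv_k+\epsilon\xi_k,\qquad H=(1,0,0),\qquad \epsilon>0.
\end{equation}
The $\xi_k$ are independent real random variables with mean zero and variance one. The case considered in \cite{LSS} is $\xi_k\sim N(0,1)$. We write $P=H^*H$ and $Q=I-P$ for the projections onto the observed and unobserved components, and $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm.

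\subsection{Forward Model: Lorenz '63}

Fix $\alpha,b>1$ and $r>0$. After the usual shift of the third coordinate, the Lorenz equations read
\begin{equation}\label{eq:lorenz}
\dot u=\F(u),\qquad
\F(u)=\begin{pmatrix}
\alpha(u_y-u_x)\\
-\alpha u_x-u_y-u_xu_z\\
u_xu_y-bu_z-b(r+\alpha)
\end{pmatrix}.
\end{equation}
Let $\A$ be the global attractor. We use only that it is compact and that the flow maps it onto itself. Set
\begin{equation}\label{eq:KL}
K=\frac{b^2(r+\alpha)^2}{4(b-1)},\qquad L=\alpha+\sqrt K .
\end{equation}
The next bound is standard (see \cite[Theorem 2.2]{HOT}), and we include its proof.

\begin{proposition}\label{p:K}
Every solution of \eqref{eq:lorenz} exists for all $t\ge0$. If $v(0)\in\A$, then $|v(t)|^2\le K$ for all $t\ge0$.
\end{proposition}

\begin{proof}
We have
\[
\langle\F(u),u\rangle=-\alpha u_x^2-u_y^2-bu_z^2-b(r+\alpha)u_z
\le-|u|^2-(b-1)u_z^2-b(r+\alpha)u_z\le K-|u|^2 .
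\]
Hence $|u(t)|^2-K\le e^{-2t}\bigl(|u(0)|^2-K\bigr)$, which gives global existence. By invariance, $R=\max_{u\in\A}|u|^2$ satisfies $R-K\le e^{-2}(R-K)$, so $R\le K$.
\end{proof}

\subsection{3DVAR: Discrete Time Data}

Take the observation covariance $\Gamma=\epsilon^2$ and the model covariance $C=\eta^{-1}\epsilon^2I$, where $\eta>0$. Small $\eta$ means strong inflation. The gain is $CH^*(\Gamma+HCH^*)^{-1}=(1+\eta)^{-1}H^*$, so the filter started from any $m_0\in\R^3$ is
\begin{equation}\label{eq:dfilter}
m_{k+1}=\Psi(m_k)+\frac{1}{1+\eta}H^*\bigl(y_{k+1}-H\Psi(m_k)\bigr).
\end{equation}

\subsection{3DVAR: Continuous Time Data}

Here the data satisfy $dz=Hv\,dt+\epsilon\,dw$, with $w$ a standard scalar Brownian motion. With the same $C$, the filter is $dm=\F(m)\,dt+\eta^{-1}H^*(dz-Hm\,dt)$, that is,
\begin{equation}\label{eq:cfilter}
dm=\bigl(\F(m)-\eta^{-1}P(m-v)\bigr)\,dt+\epsilon\eta^{-1}H^*dw,
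\qquad m(0)\in\R^3 .
\end{equation}

\section{Analysis of Discrete Time 3DVAR}\label{sec:dt}

Subsection \ref{ss:prelim} contains the algebra for the correction and for the forecast. Subsection \ref{ss:acc} proves the theorem.

\subsection{Preliminary Calculations}\label{ss:prelim}

Let $\delta_k=m_k-v_k$ be the filter error and $\delta_{k+1}^-=\Psi(m_k)-\Psi(v_k)$ the forecast error. By \eqref{eq:data} and \eqref{eq:dfilter},
\begin{equation}\label{eq:jump}
\delta_{k+1}=(\theta P+Q)\delta_{k+1}^-+\frac{\epsilon\,\xi_{k+1}}{1+\eta}H^*,
\qquad \theta=\frac{\eta}{1+\eta}.
\end{equation}

For a weight $a\ge0$ and $\delta\in\R^3$, write
\[
|\delta|_a^2=a\delta_x^2+|Q\delta|^2 .
\]
Let $u,v\in\R^3$ with $|v|^2\le K$, and put $\delta=u-v$. Then
\[
\F(u)-\F(v)=\begin{pmatrix}
\alpha(\delta_y-\delta_x)\\
-\alpha\delta_x-\delta_y-v_z\delta_x-u_x\delta_z\\
-b\delta_z+v_y\delta_x+u_x\delta_y
\end{pmatrix}.
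\]
In the inner product with $(a\delta_x,\delta_y,\delta_z)$ the two terms containing $u_x$ cancel. Using $\alpha,b>1$ and the Cauchy--Schwarz inequality, we get
\begin{align}
\bigl\langle\F(u)-\F(v),(aP+Q)\delta\bigr\rangle
&=-\alpha a\delta_x^2-\delta_y^2-b\delta_z^2
+\delta_x\bigl(\alpha(a-1)\delta_y-v_z\delta_y+v_y\delta_z\bigr)\notag\\
&\le-|\delta|_a^2+\bigl(\alpha|a-1|+\sqrt K\bigr)|\delta_x|\,|Q\delta| .
\label{eq:basic}
\end{align}
No bound on $u$ is required, which is why unbounded noise causes no difficulty.

\subsection{Accuracy Theorem}\label{ss:acc}

As in \cite{LSS}, the error is measured by $\|\delta\|^2=|\delta|^2+|P\delta|^2$, which is $|\delta|_a^2$ with $a=2$. The second assertion below, with Gaussian noise, is \cite[Theorem 3.2]{LSS} with its constants made explicit.

\begin{theorem}\label{t:dt}
Let $v$ solve \eqref{eq:lorenz} with $v(0)\in\A$, and let $m_k$ be given by \eqref{eq:data} and \eqref{eq:dfilter}. If $\eta,h>0$ satisfy $(1+\eta)L^2h\le2$, then for all $k\ge0$
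\begin{equation}\label{eq:main}
\E\|\delta_{k+1}\|^2\le e^{-h}\,\E\|\delta_k\|^2+\frac{2\epsilon^2}{(1+\eta)^2}.
\end{equation}
In particular, let $h_c=L^{-2}$ and $\lambda=\frac12$. Then for all $\eta\in(0,1]$ and all $h\in(0,h_c)$,
\begin{equation}\label{eq:LSS}
\E\|\delta_{k+1}\|^2\le(1-\lambda h)\,\E\|\delta_k\|^2+2\epsilon^2
\qquad\text{and}\qquad
\limsup_{k\to\infty}\E\|\delta_k\|^2\le\frac{2\epsilon^2}{\lambda h}.
\end{equation}
\end{theorem}

\begin{proof}
The hypothesis says that $2-L^2h\ge2\theta$, and $2\theta\ge2\theta^2$. Lemma \ref{l:weight} below, applied to the solutions starting from $m_k$ and $v_k$, therefore gives
\[
\|(\theta P+Q)\delta_{k+1}^-\|^2
=|\delta_{k+1}^-|_{2\theta^2}^2
\le|\delta_{k+1}^-|_{2-L^2h}^2
\le e^{-h}\|\delta_k\|^2 .
\]
By this bound, \eqref{eq:jump} and induction, every $\delta_k$ is square integrable. Now take $\E\|\cdot\|^2$ in \eqref{eq:jump}. The cross term vanishes because $\xi_{k+1}$ has mean zero and is independent of $\delta_{k+1}^-$. Since $\|H^*\|^2=2$, we obtain \eqref{eq:main}.

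If $\eta\le1$ and $h<L^{-2}$, then the hypothesis holds. Moreover $h<1$, so $e^{-h}\le1-h/2$. This gives the first inequality in \eqref{eq:LSS}, and iterating it gives the second.
\end{proof}

It remains to prove the estimate for the forecast.

\begin{lemma}\label{l:weight}
Let $u$ and $v$ solve \eqref{eq:lorenz} with $u(0)\in\R^3$ and $v(0)\in\A$, and put $\delta=u-v$. Then
\[
|\delta(t)|_{2-L^2t}^2\le e^{-t}\|\delta(0)\|^2,\qquad 0\le t\le2/L^2 .
\]
\end{lemma}

\begin{proof}
Let $a(t)=2-L^2t$ and $V(t)=|\delta(t)|_{a(t)}^2$. Since $0\le a\le2$, we have $\alpha|a-1|+\sqrt K\le L$. By Proposition \ref{p:K} and \eqref{eq:basic},
\[
\dot V\le-L^2\delta_x^2-2V+2L|\delta_x|\,|Q\delta|
=-2V+|Q\delta|^2-\bigl(L|\delta_x|-|Q\delta|\bigr)^2\le-V .
\]
Hence $V(t)\le e^{-t}V(0)=e^{-t}\|\delta(0)\|^2$.
\end{proof}

\begin{remark}
For $(\alpha,b,r)=(10,\frac83,28)$ we have $L^2\approx2425$, so $h_c\approx4.1\times10^{-4}$. As $\eta\to0$, the largest interval allowed in \eqref{eq:main} tends to $2/L^2\approx8.2\times10^{-4}$. For comparison, the three-step argument gives about $1.3\times10^{-4}$ for direct insertion of exact data \cite[Corollary 2.6]{HOT}. All these values are far below $h=0.175$, up to which synchronization was seen in the experiments reported in \cite{HOT}.
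\end{remark}

\begin{remark}
The limiting bound in \eqref{eq:LSS} diverges as $h\to0$. Because \eqref{eq:main} allows large $\eta$, this can be avoided by reducing the gain along with $h$. For $h<h_c$, choose $1+\eta=2/(L^2h)$. Then \eqref{eq:main} and $1-e^{-h}\ge h/2$ give $\limsup_{k\to\infty}\E\|\delta_k\|^2\le L^4h\,\epsilon^2$.
\end{remark}

\section{Analysis of Continuous Time 3DVAR}\label{sec:ct}

With continuous data the filter itself damps $\delta_x$, so the constant weight $a=1$ suffices. The following is \cite[Theorem 4.1]{LSS}. The argument is essentially the original one, with the localization written out.

\begin{theorem}\label{t:ct}
Let $v$ solve \eqref{eq:lorenz} with $v(0)\in\A$. Suppose that $0<\eta<4/K$, and put $\lambda=2(1-\eta K/4)$. Then \eqref{eq:cfilter} has a unique global strong solution, and $\delta=m-v$ satisfies
\[
\E|\delta(t)|^2\le e^{-\lambda t}|\delta(0)|^2+\frac{\epsilon^2}{\eta^2\lambda}\bigl(1-e^{-\lambda t}\bigr),\qquad t\ge0 .
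\]
In particular, $\limsup_{t\to\infty}\E|\delta(t)|^2\le\epsilon^2/(\eta^2\lambda)$.
\end{theorem}

\begin{proof}
The coefficients are locally Lipschitz, so there is a unique strong solution up to an explosion time. By \eqref{eq:basic} with $a=1$, the drift of $\delta$ satisfies
\[
\bigl\langle\F(m)-\F(v)-\eta^{-1}P\delta,\delta\bigr\rangle
\le-|\delta|^2+\sqrt K|\delta_x|\,|Q\delta|-\eta^{-1}\delta_x^2
\le-|\delta|^2+\frac{\eta K}{4}|Q\delta|^2\le-\frac\lambda2|\delta|^2 .
\]
For $n>|\delta(0)|$, let $\tau_n$ be the first time at which $|\delta|=n$. It\^o's formula gives
\[
\E\Bigl[e^{\lambda(t\wedge\tau_n)}|\delta(t\wedge\tau_n)|^2\Bigr]
\le|\delta(0)|^2+\frac{\epsilon^2}{\eta^2\lambda}\bigl(e^{\lambda t}-1\bigr).
\]
The left side is at least $n^2\,\mathbb{P}(\tau_n\le t)$, so there is no explosion. Letting $n\to\infty$ and applying Fatou's lemma completes the proof.
\end{proof}

\section{Conclusions}\label{sec:conc}

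Both accuracy theorems of \cite{LSS} follow from \eqref{eq:basic} by completing one square. The negative multiple of $\delta_x^2$ needed for this comes from the feedback term when the data are continuous, and from the derivative of the weight when they are discrete.

The discrete time argument uses a special feature of Lorenz '63: the equation for the observed component is linear, so changing its weight does not disturb the cancellation in the nonlinearity. For Lorenz '96 or the Navier--Stokes equation, the same change produces a term that is cubic in the error. An extension to those models would have to control this term, for example through bounded noise as in \cite{L96} or truncation as in \cite{SAS}. We have not pursued this.

\end{document}
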